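# Identification and Estimation of Personalized Dose-response Function Without Valid Instrumental Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

Instrumental variable analysis with possibly invalid instruments usually requires either that enough instruments are valid or that the causal effect is parametric. In this paper, we show that neither is needed when the instruments are independent of the errors and each structural equation is invertible in its own error. The equations are nonparametric, the errors may be dependent, and the treatment and the outcome may affect each other. Every instrument may enter every equation, through unknown linear combinations that are linearly independent across equations. For almost every error density, we prove that these combinations, the direction of causation, and the personalized dose-response function are identified, with one exception that forces an equation to be locally linear in the instruments. Under full support and relevance, this exception is exactly where identification fails. We also give a sufficient condition for identification when the combinations are unknown nonlinear functions. Finally, for linear combinations and a compact class of smooth models, a minimum distance estimator converges at the rate $n^{-1/2+\delta}$ for any $\delta>0$, without a completeness condition.

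**Keywords:** causal inference, invalid instruments, Mendelian randomization, simultaneous equations, sufficient dimension reduction

## 1. Introduction

Mendelian randomization uses genetic variants as instruments to learn the effect of a treatment on an outcome when the two share unmeasured causes. The variants are plausibly independent of these causes. Many of them, however, affect the outcome directly and are therefore invalid, and the analyst rarely knows which ones.

Let $T$ be the treatment, $Y$ the outcome, and $X\in\mathbb R^p$ the candidate instruments. In the linear model

$$T=\beta^\top X+\epsilon_1,\qquad Y=aT+\gamma^\top X+\epsilon_2, \tag{1}$$

the data cannot distinguish $(a,\gamma)$ from $(a+c,\gamma-c\beta)$. This ambiguity is commonly removed by assuming that the valid instruments form a majority (Kang et al., 2016) or a plurality (Guo et al., 2018). If all the instruments may be invalid, one can instead assume that $\beta$ and $\gamma$ are nearly orthogonal (Bowden et al., 2015), or that the first stage is heteroscedastic (Tchetgen Tchetgen et al., 2021) or sufficiently nonlinear (Guo et al., 2022). These methods target a finite-dimensional effect. So do the extensions to bi-directional effects by Xie et al. (2024) and to acyclic graphs by Zou et al. (2026).

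Luo et al. (2024) used sufficient dimension reduction to free the form of the effect. Their model is

$$Y=g(T,\gamma^\top X)+\epsilon,\qquad E(\epsilon\mid X)=0, \tag{2}$$

where $\gamma$ is an unknown matrix and $g$ is called the personalized dose-response function. They identified $g$ under a majority rule, a completeness condition as in Newey and Powell (2003), and a known direction of causation. They regarded the majority rule as the cost of allowing invalid instruments with unspecified effects. They also named the assumed direction as a limitation of their study of depression and dementia. Li and Guo (2020) relied on a majority rule in a related model.

We show that all three conditions can be removed in the model

$$T=h(Y,\beta^\top X,\epsilon_1),\qquad Y=g(T,\gamma^\top X,\epsilon_2),\qquad (\epsilon_1,\epsilon_2)\perp\!\!\!\perp X. \tag{3}$$

Here $h$ and $g$ are unknown smooth functions, increasing in their scalar errors. The matrices $\beta$ and $\gamma$ are unknown and may have no zero entries. Their column spaces need only be nontrivial and meet at the origin alone. Our results hold for any number of equations and are three-fold.

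First, for almost every error density, (3) is identified unless its equations are *linearly linked*. Such a link forces one equation to be locally linear in $X$ after a transformation of its error, with a matching term in the other equation. Under full support and relevance, a linear link destroys identification for every error density. Thus the ambiguity in (1) is essentially the only one, and validity assumptions are needed only to resolve it. If the causal order is known and there is no feedback, the identification result holds for every error density.

Second, $\beta^\top X$ and $\gamma^\top X$ can be replaced by unknown nonlinear functions of $X$, at the price of a larger exceptional class. This gives a condition under which instruments can be learned as nonlinear representations of the covariates, a goal pursued by Dean et al. (2026).

Third, the problem is at most mildly ill-posed. In a compact class of smooth models, the spaces spanned by $\beta$ and $\gamma$ and the subject-level causal effects can be estimated at a nearly parametric rate.

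These results use stronger assumptions on the errors than (2), and some strengthening is unavoidable. Suppose $T=\beta^\top X+\epsilon_1$, with $\epsilon_1$ standard normal and independent of $X$. For every $c$,

$$E\big[e^{c^2/2}\cos\{(\gamma+c\beta)^\top X-cT\}\mid X\big]=\cos(\gamma^\top X),$$

so the moment condition in (2) cannot even tell whether $T$ has an effect.

The closest identification results are those of Matzkin (2008, 2015) and Berry and Haile (2018), reviewed in Section 2, where the analyst knows which instrument enters which equation. Guo et al. (2026) test the validity of sets of instruments in additive models under completeness, which presupposes that valid instruments are available to be found. Identification through nonlinearity appears, in other models, in Hoyer et al. (2009) and Escanciano et al. (2016). To our knowledge, none of the earlier results identifies (3).

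Section 2 reviews simultaneous equations, and Section 3 states our assumptions. Sections 4 and 5 prove identification, and Section 6 treats estimation. Throughout, all variables are continuous, $p$ is fixed, and smooth means infinitely differentiable.

## 2. A Review of Simultaneous Equations

Let $Z=(Z_1,\ldots,Z_J)$ collect $J\ge2$ traits, so that $Z=(T,Y)$ in (3). Let $X$ have a positive density on an open convex set $\mathcal X\subseteq\mathbb R^p$, which may be a small ball. Solving each equation for its error gives

$$r_j(Z,X)=\epsilon_j,\quad j=1,\ldots,J,\qquad \epsilon\perp\!\!\!\perp X.$$

We assume that $r=(r_1,\ldots,r_J)$ is smooth, that $r(\cdot,x)$ is a diffeomorphism of $\mathbb R^J$ for each $x$, and that $\epsilon$ has a smooth positive density $f$. Dependence among the errors represents unmeasured confounding. The conditional density of $Z$ given $X=x$ is

$$q(z,x)=f\{r(z,x)\}\,|\det\partial_zr(z,x)|. \tag{4}$$

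We write $\partial_zr$ and $\partial_xr$ for Jacobian matrices, and $\partial_\xi$ for differentiation in $x$ along $\xi\in\mathbb R^p$.

The pair $(r,f)$ is called a structure. Objects attached to a rival structure carry a tilde, and the rival is *equivalent* to $(r,f)$ if $\tilde q=q$. We call $(r,f)$ *identified* in a class if every equivalent rival in that class satisfies

$$\tilde r_j=\psi_j(r_{\pi(j)}),\quad j=1,\ldots,J, \tag{5}$$

for a permutation $\pi$ and diffeomorphisms $\psi_j$ of $\mathbb R$.

The permutation only concerns the naming of the equations. It is fixed by the convention that every feedback loop has gain less than one in absolute value, that is,

$$\partial_{z_j}r_j>0,\qquad \Big|\prod_j\partial_{z_{\pi(j)}}r_j\Big|<\prod_j\partial_{z_j}r_j\quad\text{for all }\pi\ne\mathrm{id}. \tag{6}$$

If both $r$ and $\tilde r$ satisfy (6), then $\pi=\mathrm{id}$ in (5). The level sets of $r_j(\cdot,x)$ are then identified. In (3), the level curves of $r_2(\cdot,x)$ are the subjects' counterfactual curves $t\mapsto g(t,\gamma^\top x,\epsilon_2)$, and their mean is the personalized dose-response function. Whether $T$ affects $Y$, and whether $Y$ affects $T$, are identified as well.

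An intermediate target is the reduced form $z(e,x)$, the solution of $r(z,x)=e$. Put

$$U=(\partial_zr)^{-1}\partial_xr,\qquad \Delta=U-\tilde U,\qquad \Psi(e,x)=\tilde r\{z(e,x),x\}.$$

The matrix $-U$ is a subject's response to a change of the instruments. By the chain rule,

$$\partial_x\Psi=-\partial_z\tilde r\,\Delta. \tag{7}$$

Hence $\Delta\equiv0$ if and only if $\tilde r=\Psi\circ r$ for a diffeomorphism $\Psi$ that is free of $x$.

Benkard and Berry (2006) showed that, contrary to earlier claims, equivalence does not imply $\Delta\equiv0$. They conjectured that classical exclusion restrictions could recover some of the lost conclusions. Matzkin (2008) and Berry and Haile (2018) proved identification under a residual index structure, in which each equation has a known instrument of its own that combines with its error. Matzkin (2015) studied further models with known exclusive regressors. We assume neither a residual index nor a known exclusion.

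## 3. Regulation of the Pathways and the Errors

We call $r$ a *system* if, in addition to the conditions in Section 2, it satisfies the next two assumptions. From now on, the true structure and all rivals are built from systems.

**Assumption 1** *We have $r_j(z,x)=\rho_j\{z,w_j(x)\}$ for smooth $\rho_j$ and smooth $w_j:\mathcal X\to\mathbb R^{d_j}$, and the Jacobian of $w=(w_1,\ldots,w_J)$ has full row rank everywhere.*

**Assumption 2** *Each $\nabla_xr_j$ is nonzero on a dense set. For each $x$ and $\xi$, the function $z\mapsto\partial_\xi r_j(z,x)$ is either identically zero or nonzero on a dense set.*

We call $w_j$ the pathway into the $j$th equation. Neither $w_j$ nor $d_j$ is known. A system is *multi-index* if one can take $w_j(x)=\gamma_j^\top x$. In that case, Assumption 1 holds for almost all loadings $\gamma_j$ once $\sum_jd_j\le p$. In (3), it asks that the two column spaces meet only at the origin, which the majority rule of Luo et al. (2024) implies. In effect, Assumption 1 says that exclusion restrictions hold in some unknown coordinates, and our question is whether the data reveal these coordinates.

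Assumption 2 requires the instruments to reach every equation. It holds if each $r_j$ is real-analytic and not free of $x$. It also holds if each $d_j=1$ and $\partial_{w_j}\rho_j$ never vanishes.

Let $\mathcal S_j(x)$ be the span of the gradients of the components of $w_j$. For a multi-index system, we take $\mathcal S_j$ to be the span of all the vectors $\nabla_xr_j(z,x)$. This is the smallest possible column space of $\gamma_j$, and it plays the role of the central subspace. Let $\mathcal S_0=(\mathcal S_1+\cdots+\mathcal S_J)^\perp$, and let $P_0,\ldots,P_J$ be the projections of the direct sum $\mathbb R^p=\mathcal S_0\oplus\cdots\oplus\mathcal S_J$. For $j\ge1$, let

$$N_j=\Big(\sum_{i\ge1,\ i\ne j}\mathcal S_i\Big)^\perp$$

be the directions that leave all equations other than the $j$th unchanged. These spaces sum to $\mathbb R^p$. Consequently, wherever $\nabla_xr_j\ne0$, some $\xi\in N_j$ has $\partial_\xi r_j\neq0$.

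Some error densities must be excluded. Take $z=(t,y)$, independent standard normal errors, and

$$r_1=t\cosh x_1+y\sinh x_1,\qquad r_2=y\cosh x_2+t\sinh x_2. \tag{8}$$

Both $r_1^2+r_2^2$ and $\det\partial_zr=\cosh(x_1-x_2)$ are symmetric in $(x_1,x_2)$. Exchanging $x_1$ and $x_2$ thus gives an equivalent structure. It has $\Delta\not\equiv0$ at $x=0$, and it changes the effect of $T$ on $Y$ from $-\tanh x_2$ to $-\tanh x_1$.

To state how rare such densities are, let $\chi(e)=\exp(-|e|^2)$. For a smooth positive density $f_0$ and a polynomial $\theta$ on $\mathbb R^J$, let $f_\theta$ be the density proportional to $f_0\exp(\theta\chi)$.

**Definition 1** *A statement holds for almost every $f$ if there is $N_0$ such that, for every $f_0$ and every $N\ge N_0$, it holds at $f_\theta$ for Lebesgue-almost every $\theta$ of degree at most $N$.*

This is a finite-dimensional form of prevalence (Hunt et al., 1992). In particular, every smooth positive density has arbitrarily small perturbations at which the statement holds.

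## 4. Identification of the Reduced Form

We call $r$ triangular if $r_j$ depends on $z$ only through $z_1,\ldots,z_j$ and is increasing in $z_j$. This is the case of a known causal order without feedback.

**Theorem 1** *Let $r$ be a system. For almost every $f$, every structure equivalent to $(r,f)$ satisfies $\tilde r=\Psi\circ r$ for a diffeomorphism $\Psi$ of $\mathbb R^J$. If both $r$ and $\tilde r$ are triangular, this holds for every $f$.*

The exceptional set may depend on $r$. It does not depend on the rival, whose pathways and error density are arbitrary.

The proof first eliminates $\tilde f$ by differentiating (4) along the level sets of $\tilde r$, as in Matzkin (2008). It then counts Taylor coefficients. Up to order $k$, a function of two variables has about $k^2/2$ coefficients, whereas finitely many functions of one variable have only $O(k)$. Such counts are classical in the study of Hilbert's thirteenth problem and in jet transversality (Golubitsky and Guillemin, 1973). The unknown pathways also carry order $k^2$ coefficients. We overcome this by using many values of $z$, all of which share the same pathways.

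Fix a rival, a point $x$, and vectors $\xi_j\in\tilde N_j(x)$, and let $\Xi=(\xi_1,\ldots,\xi_J)$. By Assumption 1, $\tilde w$ can be completed to a chart at $x$. An affine map in this chart gives a *slice* $\varphi(s)\in\mathcal X$, defined for $s$ near $0\in\mathbb R^J$, such that

$$\varphi(0)=x,\qquad \partial_s\varphi(0)=\Xi,\qquad \tilde r_j\{z,\varphi(s)\}=a_j(z,s_j).$$

For a multi-index rival, we take $\varphi(s)=x+\Xi s$.

Fix $l\le J$ and a point $z$ at which $\partial_{\xi_j}\tilde r_j(z,x)\ne0$ for all $j$. Define

$$v_j=-\frac{\partial_{z_l}a_j}{\partial_{s_j}a_j},\qquad \mathcal L=\partial_{z_l}+\sum_jv_j\partial_{s_j},\qquad B_{jm}=\partial_{z_m}a_j,\qquad \dot B=\mathcal LB.$$

Since $\mathcal La_j=0$, equation (4) gives, on the slice,

$$\mathcal L\log\tilde q=\operatorname{tr}(B^{-1}\dot B). \tag{9}$$

Here $v_j$ and the $j$th rows of $B$ and $\dot B$ depend on $s$ only through $s_j$. For the true system, $\mathcal L\tilde r=0$ implies

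$$V:=\partial_{z_l}r+\partial_xr\,\partial_s\varphi\,v=\partial_zr\,\Delta\,\partial_s\varphi\,v. \tag{10}$$

At $s=0$, $v$ is the $l$th column of $-(\tilde U\Xi)^{-1}$. Hence $V(0)\ne0$ for some $l$ whenever $\Delta\Xi\ne0$.

Now fix $k\ge1$ and $i\ne i'$, and restrict $s$ to the $(s_i,s_{i'})$ plane. Let $[\cdot]$ denote the Taylor polynomial of degree $k$ at the origin of this plane. It has $D=(k+1)(k+2)/2$ coefficients. A *configuration* $\omega$ consists of two lists.

- The slice data are $[\varphi]$ and $[\partial_s\varphi]$, which make $p(J+1)D$ numbers.
- The point data are $z$ and the univariate Taylor polynomials of degree $k$ of all $v_j$, $B_{jm}$ and $\dot B_{jm}$, which make $\ell=J+(J+2J^2)(k+1)$ numbers.

We regard all these numbers as free coordinates, subject only to $\varphi(0)\in\mathcal X$ and $\det B(0)\ne0$. Let $q_\theta$ be (4) for $(r,f_\theta)$, and define

$$G(\theta,\omega)=\big[\partial_{z_l}\log q_\theta(z,\varphi)+\nabla_x\log q_\theta(z,\varphi)^\top\partial_s\varphi\,v-\operatorname{tr}(B^{-1}\dot B)\big]\in\mathbb R^D.$$

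If $\omega$ comes from a rival, then by (9),

$$G(\theta,\omega)=[\mathcal L\log(q_\theta/\tilde q)]. \tag{11}$$

Differentiation removes the normalizing constant of $f_\theta$. Thus $G$ is smooth in $\omega$ and affine in $\theta$, with linear part

$$M(\omega)\theta=[\nabla(\theta\chi)(R)^\top V],\qquad R=r(z,\varphi),$$

where $V$ is defined by the first expression in (10). We call $\omega$ *regular* if $V(0)\ne0$ and $R$ has rank two at the origin of the plane.

The next two lemmas are proved in Appendix A. We write $\sigma(M)=\lambda_{\min}^{1/2}(MM^\top)$, and measure a polynomial by the Euclidean norm of its coefficients.

**Lemma 1** *If $\omega$ is regular and $N\ge k+1$, then*

$$\sigma\{M(\omega)\}\ge c\,|V(0)|^{k+1}/|[V]|^k,$$

*where $c>0$ can be chosen uniformly over compact sets of polynomials $[R]$ of rank two at the origin.*

**Lemma 2** *Let $\Omega\subseteq\mathbb R^m$ be open, and let $G(\theta,\omega)=M(\omega)\theta+G(0,\omega)$ be any smooth map into $\mathbb R^D$ with $D>m$. Let $\tau>D/(D-m)$. For almost every $\theta$, each compact subset of $\Omega$ has a constant $c>0$ such that $|G(\theta,\omega)|\ge c\,\sigma\{M(\omega)\}^\tau$ on that subset.*

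**Proof of Theorem 1** In the triangular case, $\Psi(\cdot,x)$ is an increasing triangular diffeomorphism that carries $f$ to $\tilde f$. Such a map must match successive conditional quantiles. It is therefore unique and free of $x$.

For the general case, we first choose the good densities. Take $k$ with $D>2\ell$, and let $n_0=2p(J+1)$. Consider $n_0$ configurations that share their slice data and have distinct points $z^1,\ldots,z^{n_0}$. Stacking their maps $G$ gives $n_0D$ components, while the number of coordinates is

$$p(J+1)D+n_0\ell=n_0(D/2+\ell)<n_0D.$$

The $a$th block of the linear part depends only on the derivatives of $\theta$ up to order $k+1$ at $r\{z^a,\varphi(0)\}$. These $n_0$ points are distinct. By Hermite interpolation, the derivatives at them can be prescribed independently once $N\ge n_0(k+2)$. Lemma 1 then shows that the stacked linear part is onto whenever all the configurations are regular. By Lemma 2, for almost every $\theta$ and every choice of $(l,i,i')$, the stacked map is nonzero at all such regular collections.

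Fix such a $\theta$, and suppose that a rival has $\tilde q=q_\theta$ and $\Delta\not\equiv0$. We will construct a regular collection from it.

We claim that each closed set $F_j=\{(z,x):\partial_xr\,\tilde N_j(x)=\{0\}\}$ has empty interior. Otherwise, by Assumption 2, $F_j$ contains $\mathbb R^J\times O$ for a nonempty open set $O$. Given $x\in O$ and $\xi\in\tilde N_j(x)$, take a curve $x(s)$ in $O$ that starts at $x$ with velocity $\xi$ and keeps $\tilde w_m$ constant for all $m\ne j$. Along this curve, $r(\cdot,x(s))$ is constant, and hence so is $\tilde q(\cdot,x(s))$. The diffeomorphism

$$\tilde r(\cdot,x(s))\circ\tilde r(\cdot,x)^{-1}$$

therefore preserves $\tilde f$ and all coordinates but the $j$th. By continuity in $s$, it is increasing in the $j$th coordinate. On almost every line parallel to the $j$th axis, it is an increasing map that preserves a finite measure with positive density. So it is the identity, and $\partial_\xi\tilde r_j=0$. The same equality holds by definition for $\xi\in\tilde N_m(x)$ with $m\ne j$. Thus $\nabla_x\tilde r_j$ vanishes on $\mathbb R^J\times O$, contrary to Assumption 2. This proves the claim.

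We can therefore choose $(z,x)$ outside all the $F_j$ at which $\Delta$, all the $\nabla_xr_j$, and all the $\nabla_x\tilde r_j$ are nonzero. At this point, $\partial_xr$ has rank $J\ge2$. The spaces $\partial_xr\,\tilde N_j$ are nonzero and span $\mathbb R^J$, so there are $i\ne i'$ for which two linearly independent vectors can be drawn, one from each of these two spaces. Consider three requirements on $\Xi\in\prod_j\tilde N_j(x)$:

$$\partial_{\xi_i}r\text{ and }\partial_{\xi_{i'}}r\text{ are linearly independent},\qquad \prod_j\partial_{\xi_j}\tilde r_j\ne0,\qquad \Delta\Xi\ne0.$$

Each holds off the zero set of a nonzero polynomial, so some $\Xi$ meets all three. By (10), the resulting configuration is regular for some $l$. It remains regular if $z$ is moved slightly and the slice is kept. This gives $n_0$ regular configurations with common slice data and distinct points. By (11), $G$ vanishes at all of them, which contradicts the choice of $\theta$. Hence $\Delta\equiv0$, and (7) finishes the proof. □

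## 5. Identification of the Personalized Dose-response Function

By Theorem 1, a rival can only mix the true equations through a fixed map $\Psi$. We now determine when such mixing is compatible with Assumption 1.

**Definition 2** *Two equations $i\ne j$ are linked if there are a smooth $p\times p$ matrix function $A$ and a smooth function $K\not\equiv0$ on $\mathbb R^J$ such that*

$$A(x)\nabla_xr_j(z,x)=K\{r(z,x)\}\nabla_xr_i(z,x)\quad\text{for all }(z,x). \tag{12}$$

*They are linearly linked if $A$ can be taken constant.*

The next lemma explains the name. After a local transformation of the errors, the $i$th equation is linear in $X$, and the $j$th equation has the same coefficients along certain directions.

**Lemma 3** *Let $r$ be a multi-index system satisfying (12) with constant $A$.*

*(i) If all the $\nabla_xr_m$ are nonzero at $(z,x)$, then $K(e)=K_1(e_i)K_2(e_j)$ near $r(z,x)$, with $K_1$ nowhere zero.*

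*(ii) There are local diffeomorphisms $\psi_i,\psi_j$ and functions $\lambda_0,\lambda$ such that, on a nonempty open set,*

$$\psi_i(r_i)=\lambda_0(z)+\lambda(z)^\top x,\qquad A\nabla_x\psi_j(r_j)=\lambda(z).$$

**Proof** Choose $\xi_m\in N_m$ with $\partial_{\xi_m}r_m(z,x)\ne0$ for each $m$, and let $\zeta=P_j^\top A^\top\xi_i\in N_j$. Multiplying (12) by $\xi_i^\top$ gives the identity

$$\partial_\zeta r_j=K(r)\,\partial_{\xi_i}r_i. \tag{13}$$

On the slice $x+\sum_ms_m\xi_m$ with $z$ fixed, $r_m$ and its derivatives depend only on $s_m$, and $s_m\mapsto r_m$ is locally invertible. Dividing (13) by $\partial_{\xi_i}r_i$ proves (i).

By Assumption 2, the point can be chosen with $K(r)\ne0$ as well. Then locally $K=\psi_i'(e_i)/\psi_j'(e_j)$, and (12) becomes $A\nabla_x\psi_j(r_j)=\nabla_x\psi_i(r_i)$. The left side is constant along $N_m$ for $m\ne j$, and the right side is constant along $N_j$. Both are thus locally free of $x$, which proves (ii). □

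We now state the main result.

**Theorem 2** *Let $r$ be a system.*

*(a) If no two equations are linked, then for almost every $f$, $(r,f)$ is identified among all structures.*

*(b) If $r$ is multi-index and no two equations are linearly linked, then for almost every $f$, $(r,f)$ is identified among multi-index structures.*

*(c) Suppose that $r$ is multi-index, $\mathcal X=\mathbb R^p$, and no $\nabla_xr_j$ vanishes anywhere. If two equations are linearly linked, then there is no $f$ for which $(r,f)$ is identified among multi-index structures.*

*If $r$ and its rivals are triangular, then (a) and (b) hold for every $f$.*

**Proof** We prove (a) and (b) together. By Theorem 1, an equivalent rival has $\tilde r=\Psi\circ r$. Let $\Gamma$ be the Jacobian of $\Psi$, and let $H=\Gamma^{-1}$. Then

$$\nabla_xr_j=\sum_mH_{jm}(r)\nabla_x\tilde r_m,\qquad \nabla_x\tilde r_m=\sum_i\Gamma_{mi}(r)\nabla_xr_i.$$

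The projection $\tilde P_m$ isolates one term of the first sum, and $P_i$ isolates one term of the second. Hence

$$P_i\tilde P_m\nabla_xr_j=H_{jm}(r)\Gamma_{mi}(r)\nabla_xr_i.$$

This has the form (12), and $A=P_i\tilde P_m$ is constant if both systems are multi-index. By hypothesis, $H_{jm}\Gamma_{mi}\equiv0$ for all $m$ and all $i\ne j$.

At each $e$, the $m$th column of $H$ has a nonzero entry $H_{jm}$. So the $m$th row of $\Gamma$ is zero outside its $j$th entry. Since $\Gamma$ is invertible, the positions of its nonzero entries form a permutation. This permutation is locally constant in $e$, and hence constant. This proves (5).

For (c), Lemma 3(i) applies near every $e$. It follows that $K$ depends only on $(e_i,e_j)$. It also follows that, for fixed $e_j$, the zero set of $K$ in $e_i$ is both open and closed. Thus $\{K\ne0\}$ is a union of strips $\mathbb R\times I$ over disjoint open intervals $I$. On each strip, $\partial_i\partial_j\log|K|=0$, so

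$$K(e_i,e_j)=c_I(e_i)K(0,e_j)$$

for a smooth function $c_I$.

The vector field $K(0,\cdot)$ is complete. To see this, take any $e$ with $e_i=0$, a point with $r(z,x)=e$, and $\xi_i,\zeta$ as in (13). Along the line $x+s\zeta$, $s\in\mathbb R$, the quantity $r_i$ stays zero and $\partial_{\xi_i}r_i$ is a nonzero constant. By (13), $r_j$ traces an integral curve of a nonzero multiple of $K(0,\cdot)$ for all time.

Consequently, all solutions of $de_j/de_i=K(e_i,e_j)$ are global. Inside a strip they are time changes of this flow, and elsewhere they are constant. Let $\Phi(e_i,e_j)$ be the value at time zero of the solution through $(e_i,e_j)$. Then $\Phi$ is smooth, it is an increasing diffeomorphism in $e_j$, and $\partial_i\Phi=-K\partial_j\Phi$.

Replace $r_j$ by $\tilde r_j=\Phi(r_i,r_j)$, keep the other equations, and let $\tilde f$ be the density of the transformed errors. The new structure is equivalent to $(r,f)$. By (12),

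$$\nabla_x\tilde r_j=\partial_j\Phi\cdot(I_p-A)\nabla_xr_j.$$

Since (12) gives $A\mathcal S_j\subseteq\mathcal S_i$, the space $(I_p-A)\mathcal S_j$ has the dimension of $\mathcal S_j$ and still forms a direct sum with the other spaces. So $\tilde r$ is multi-index and satisfies Assumption 1. The display also transfers Assumption 2 to $\tilde r$. Finally, $\Phi$ depends on both of its arguments, so (5) fails. □

To illustrate (b), consider the outcome equation of Luo et al. (2024) with the simplest first stage:

$$T=\beta^\top X+\epsilon_1,\qquad Y=g(T,\gamma^\top X)+\epsilon_2.$$

In either order of the two equations, a linear link expresses $K(r)$ or its reciprocal as $a^\top\nabla_wg(t,w)$ for some vector $a$, where $w=\gamma^\top x$. Varying $y$ and $\beta^\top x$ at fixed $(t,w)$ shows that $K$ is constant. The equations are therefore linearly linked exactly when some $a^\top\nabla_wg$ is a nonzero constant. For example, $g(t,w)=t+w^2$ and $g(t,w)=tw$ are identified, for almost every $f$ if feedback is allowed and for every $f$ otherwise. This is so even if all the instruments are invalid and $\beta^\top\gamma\ne0$, and although the first stage is linear and homoscedastic.

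To illustrate (a), let $T=u(X)+\epsilon_1$ and $Y=g\{T,w(X)\}+\epsilon_2$, with unknown nonlinear scalar pathways. A link now makes $K$ free of $e_2$, and makes $K(t-u)$ or its reciprocal proportional to $\partial_wg(t,w)$ as a function of $t$. Varying $u$ at fixed $w$ shows that small translates of $K$ are proportional to $K$, so $K$ is exponential. Thus (a) applies unless

$$g(t,w)=g_0(t)+c(w)e^{\lambda t}.$$

The case $\lambda=0$ is the absence of effect modification. Apart from the exponential form, it is therefore the personalized part of the dose-response function that identifies the model.

Finally, "almost every" cannot be dropped from (b). In (8), linearity of $\psi(r_1)$ in $x_1$ would require $\psi''(r_1)(\partial_{x_1}r_1)^2+\psi'(r_1)r_1=0$ on an open set. This is impossible for $\psi'\neq0$, because $\partial_{x_1}r_1$ can vary at fixed $r_1$. The same applies to $r_2$. By Lemma 3, (8) has no linear link, yet it is not identified under normal errors.

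## 6. Estimation of the Personalized Dose-response Function

Identification alone does not guarantee a useful rate. Under a completeness condition, the minimax rate of nonparametric instrumental regression over Sobolev classes can be logarithmic (Chen and Reiss, 2011). We now show that the inverse problem in Theorem 2(b) loses only finitely many derivatives.

The targets are the spaces $\mathcal S_j$, represented by their orthogonal projections $\Pi(\mathcal S_j)$, and the functions

$$b_j(z,x)=-\nabla r_j(z,x)/\partial_{z_j}r_j(z,x),$$

where $\nabla$ is the gradient in $(z,x)$. Apart from its $j$th entry, $b_j$ lists the direct effects of the other traits and of the instruments on $Z_j$, for a subject observed at $(z,x)$. For an additive outcome error, the first entry of $b_2$ is $\partial_tg(t,\gamma^\top x)$. Its integrals in $t$ are the contrasts of the personalized dose-response function.

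Let $\mathfrak C$ be a known class of triples $(r,f,f_X)$, where $f_X$ is the density of $X$, satisfying the conditions in Appendix B. Each member determines the law $\mu$ of $(Z,X)$ and the law $\nu$ of $X$. Let $\mu_n$ and $\nu_n$ be their empirical versions from $n$ independent observations. For a finite signed measure $\lambda$ with Fourier transform $\mathcal F\lambda$, put

$$\|\lambda\|_*^2=\int|\mathcal F\lambda(u)|^2(1+|u|^2)^{-(J+p)}\,du.$$

Our estimator is a measurable minimizer over $\mathfrak C$ of

$$\|\tilde\mu-\mu_n\|_*+\|\tilde\nu-\nu_n\|_*. \tag{14}$$

It exists because $\mathfrak C$ is compact and (14) is continuous by Scheffé's lemma.

**Theorem 3** *Let $r$ be a multi-index system with no linearly linked equations, and let $\delta>0$. For almost every $f$, the following holds. If $\mathfrak C$ satisfies (C.1-C.3) and contains the true $(r,f,f_X)$, then for each $j$ and each compact $Q\subset\mathbb R^J\times\mathcal X$,*

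$$E\Big\{|\Pi(\widehat{\mathcal S}_j)-\Pi(\mathcal S_j)|+\sup_Q|\widehat b_j-b_j|\Big\}=O(n^{-1/2+\delta}).$$

The proof is in Appendix A. Since $n^{-1/2}$ is the rate in a regular parametric model, the confounding, the feedback and the invalid instruments together cost at most an arbitrarily small power of $n$. The exponent uses the infinite smoothness of the class, and the constant depends on the true structure. We make no claim about the computational cost of minimizing (14), or about discrete instruments.

## Appendix A. Complementary proofs

**Proof of Lemma 1** Let $h$ be a polynomial of degree at most $k$ on the plane. It suffices to find a polynomial $u$ of degree at most $k+1$ on $\mathbb R^J$ with

$$[\nabla u(R)^\top V]=h,\qquad |u|\le C|h|\,|[V]|^k/|V(0)|^{k+1}.$$

Indeed, the Taylor polynomial $\theta$ of $u/\chi$ of degree $k+1$ at $R(0)$ then satisfies $M(\omega)\theta=h$ and $|\theta|\le C|u|$. We may replace $R$ by $[R]$. By translation and homogeneity, assume $R(0)=0$ and $|[V]|=1$.

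Let $\Lambda$ be the Moore–Penrose left inverse of the Jacobian of $R$ at zero. Near zero, the map $\varrho=(\Lambda\circ R)^{-1}\circ\Lambda$ satisfies $\varrho\circ R=\mathrm{id}$, and its derivatives are bounded uniformly over the stated compact sets. It is thus enough to solve $\nabla u^\top(V\circ\varrho)=h\circ\varrho$ up to order $k$ on $\mathbb R^J$. With subscripts denoting homogeneous parts, this reads

$$\nabla u_{m+1}^\top V(0)=(h\circ\varrho)_m-\sum_{a=1}^m\nabla u_{m+1-a}^\top(V\circ\varrho)_a,\qquad m=0,\ldots,k.$$

Integration in the direction of $V(0)$ solves these equations in turn, with

$$|u_{m+1}|\le C|V(0)|^{-1}(|h|+|u_1|+\cdots+|u_m|).$$

Take $u_0=0$. Since $|V(0)|\le1$, induction gives $|u|\le C|h|/|V(0)|^{k+1}$. □

**Proof of Lemma 2** We use a covering argument of the kind in Hunt and Kaloshin (1999). Fix a ball $\Theta$ and a compact set $\Omega'\subset\Omega$. For $c\in(0,1)$ and $a=0,1,\ldots$, put

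$$t=c\,2^{-a\tau},\qquad \Omega_a=\{\omega\in\Omega':\sigma\{M(\omega)\}\ge2^{-a}\}.$$

Let $\Theta_{a,c}$ be the set of $\theta\in\Theta$ such that $|G(\theta,\omega)|\le t$ for some $\omega\in\Omega_a$.

Cover $\Omega_a$ by at most $Ct^{-m}$ balls of radius $t$ centered in $\Omega_a$. The map $G$ is Lipschitz on $\Theta\times\Omega'$, so each $\theta\in\Theta_{a,c}$ has $|G|\le Ct$ at one of the centers. For a given center, such $\theta$ occupy volume at most $C(2^at)^D$. Therefore

$$\operatorname{vol}(\Theta_{a,c})\le C\,c^{D-m}\,2^{-a\{\tau(D-m)-D\}}.$$

The sum over $a$ is finite and tends to zero with $c$. So almost every $\theta\in\Theta$ lies outside $\bigcup_a\Theta_{a,c}$ for some $c$.

For such $\theta$ and any $\omega\in\Omega'$ with $\sigma=\sigma\{M(\omega)\}>0$, take the least $a$ with $2^{-a}\le\sigma$. Then $|G(\theta,\omega)|\ge c\min(1,\sigma/2)^\tau$. As $\sigma$ is bounded on $\Omega'$, this is the required bound. Countably many choices of $\Theta$ and $\Omega'$ exhaust all cases. □

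**Proof of Theorem 3** We may assume $\delta<1/2$. For affine slices, the slice data reduce to $(x,\Xi)$, so a configuration has $m=p(J+1)+\ell$ coordinates. Since $m$ is linear in $k$ and $D$ is quadratic, we can choose $k$ and $\tau$ such that

$$1<D/(D-m)<\tau<1/(1-\delta).$$

Take $f=f_\theta$ for which the conclusions of Theorems 1 and 2(b) hold, and for which the conclusion of Lemma 2 holds for these configurations, for the $(s_1,s_2)$ plane and every $l$. Almost every $f$ qualifies.

For a member of $\mathfrak C$, let $\varepsilon=\|\tilde\mu-\mu\|_*+\|\tilde\nu-\nu\|_*$. An empirical characteristic function has variance at most $1/n$. By (14) and the triangle inequality, the estimator therefore has $E\varepsilon\le Cn^{-1/2}$. By Jensen's inequality, it suffices to bound the errors in the theorem by $C\varepsilon^{1-2\delta}$ uniformly over $\mathfrak C$. All the errors bounded below vanish when $\varepsilon=0$, by Theorems 1 and 2(b) and (C.3).

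*Step 1: preliminary facts.* Let $Q$ be a closed box with nonempty interior. Multiply the differences of the joint densities, and of the marginal densities, by smooth cutoffs. The results have norm at most $C\varepsilon$ in the Sobolev space of order $-(J+p)$. By (C.1), they are bounded in every Sobolev space of positive order. The densities are also uniformly bounded below on compact sets. Sobolev interpolation and embedding thus give, for every $\kappa\in(0,1)$,

$$\|\log(q/\tilde q)\|_{C^{k+1}(Q)}\le C\varepsilon^{1-\kappa}. \tag{15}$$

Likewise, the interpolation inequality $\|\cdot\|_{C^k}\le C\|\cdot\|_{C^0}^{1-k/k'}\|\cdot\|_{C^{k'}}^{k/k'}$ on $Q$, with $k'$ large, gives

$$\|\Delta\|_{C^k(Q)}\le C\,(\sup_Q|\Delta|)^{1-\kappa}. \tag{16}$$

By (C.2), $\tilde{\mathcal S}_j$ is spanned by $d_j$ values of $\nabla_x\tilde r_j$, which remain a basis for nearby members. Hence $\tilde{\mathcal S}_j$, $\tilde P_j$ and $\tilde N_j$ are continuous on $\mathfrak C$. Any sequence with $\varepsilon\to0$ has a subsequence converging to a member equivalent to the truth. By Theorem 2(b) and (C.3), along this subsequence,

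$$\tilde r_j\to\psi_j(r_j)\ \text{ with }\psi_j'>0,\qquad \tilde P_j\to P_j,\qquad \tilde N_j\to N_j. \tag{17}$$

*Step 2: the reduced form.* We show that $\eta:=\sup_Q|\Delta|\le C\varepsilon^{1-\delta}$. Otherwise $\eta/\varepsilon^{1-\delta}\to\infty$ along a sequence. Since $\eta$ is bounded, $\varepsilon\to0$. Pass to a subsequence along which (17) holds, a maximizer $(z,x)$ of $|\Delta|$ on $Q$ converges to $(z^*,x^*)$, and $\Delta(z,x)/\eta\to\Delta^*\ne0$.

Choose $\xi_j^*\in N_j$ such that $\partial_{\xi_j^*}r_j(z^*,x^*)\ne0$ for all $j$ and $\Delta^*\Xi^*\ne0$. Let $\xi_j$ be the orthogonal projection of $\xi_j^*$ onto $\tilde N_j$. The configurations built at $(z,x,\Xi)$ converge to a configuration of the limiting system, so they eventually lie in a compact set. In the limit, $\partial_xr\,\Xi^*$ is diagonal and nonsingular, so $R$ has rank two.

By (10) and (16), for a suitable $l$ we eventually have $|V(0)|\ge c\eta$ and $|[V]|\le C\eta^{1-\kappa}$. Lemmas 1 and 2, followed by (11) and (15), give

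$$c\,\eta^{(1+k\kappa)\tau}\le|G(\theta,\omega)|\le C\varepsilon^{1-\kappa}.$$

For small $\kappa$, this contradicts $\eta/\varepsilon^{1-\delta}\to\infty$. The claimed bound follows, and (16) then gives $\|\Delta\|_{C^1(Q)}\le C\varepsilon^{1-2\delta}$.

*Step 3: the subspaces.* From now on, put $\eta=\varepsilon^{1-2\delta}$, and let $O(\eta)$ be uniform over $\mathfrak C$ and over compact sets. By (7) and Step 2, both $\partial_x\Psi$ and $\partial_x\partial_e\Psi$ are $O(\eta)$. Fix $x_0\in\mathcal X$, and let $H(e)=\{\partial_e\Psi(e,x_0)\}^{-1}$. Since $\mathcal X$ is convex, $\{\partial_e\Psi(e,x)\}^{-1}=H(e)+O(\eta)$. Differentiating $\tilde r=\Psi(r,x)$ yields

$$\nabla r_j=\sum_{i=1}^JH_{ji}(r)\nabla\tilde r_i+O(\eta). \tag{18}$$

Applying the projections $\tilde P_i$ to the $x$-components gives

$$\tilde P_0\nabla_xr_j=O(\eta),\qquad \tilde P_i\nabla_xr_j=H_{ji}(r)\nabla_x\tilde r_i+O(\eta)\quad(i\ge1). \tag{19}$$

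Let $\alpha$ be the maximum of $|\tilde P_iP_j|$ over $i\ge0$, $j\ge1$ and $i\ne j$. Suppose that $\alpha/\eta\to\infty$ along a sequence. Since $\alpha$ is bounded, $\varepsilon\to0$. Pass to a subsequence along which (17) holds, the maximum is attained at a fixed $(i,j)$, and $\tilde P_iP_j/\alpha\to A$. Then $A=AP_j\ne0$. As the gradients $\nabla_xr_j$ span $\mathcal S_j$, we have $A\nabla_xr_j\not\equiv0$.

Divide (19) by $\alpha$. The first relation rules out $i=0$. In the second, $\nabla_x\tilde r_i\to\psi_i'(r_i)\nabla_xr_i\ne0$, so $H_{ji}(e)/\alpha$ converges for each $e$. In the limit,

$$A\nabla_xr_j=K(r)\nabla_xr_i$$

for some $K\not\equiv0$. This $K$ is smooth, because it equals $\nabla_xr_i^\top A\nabla_xr_j/|\nabla_xr_i|^2$ evaluated at $\{z(e,x_0),x_0\}$. We have obtained a linear link, contrary to the hypothesis.

Hence $\alpha=O(\eta)$. Since $\sum_i\tilde P_i=I_p$, every unit vector of $\mathcal S_j$ lies within $O(\eta)$ of $\tilde{\mathcal S}_j$. The two spaces have equal dimension, so $|\Pi(\tilde{\mathcal S}_j)-\Pi(\mathcal S_j)|=O(\eta)$.

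*Step 4: the causal effects.* By (C.1) and (C.2), $|\nabla_x\tilde r_i|$ is uniformly bounded below on compact sets. So (19) and $\alpha=O(\eta)$ give $H_{ji}(r)=O(\eta)$ for $i\ne j$, and (18) becomes $\nabla r_j=H_{jj}(r)\nabla\tilde r_j+O(\eta)$. Since $\nabla\tilde r_j+\tilde b_j\,\partial_{z_j}\tilde r_j=0$, it follows that

$$\nabla r_j+\tilde b_j\,\partial_{z_j}r_j=O(\eta).$$

Dividing by $\partial_{z_j}r_j$ gives $\tilde b_j-b_j=O(\eta)$. Any compact set is covered by finitely many boxes, so the theorem follows. □

## Appendix B. The Regularity Conditions

(C.1) Each member of $\mathfrak C$ consists of a multi-index system and smooth positive densities $f$ and $f_X$. The class is compact under locally uniform convergence of all derivatives.

(C.2) The dimensions $d_j=\dim\mathcal S_j$ are the same for all members, and no $\nabla_xr_j$ vanishes anywhere.

(C.3) Every member satisfies (6).

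For an infinite-dimensional example with $J=2$, fix $c\in(0,1)$ and positive constants $C_0,C_1,\ldots$. Let $r_j=z_j-g_j(z_{3-j},\gamma_j^\top x)$, where the $\gamma_j$ are unit vectors and

$$|\gamma_1^\top\gamma_2|\le c,\qquad |g_j(0,0)|\le C_0,\qquad |\partial_1g_j|\le c,\qquad \partial_2g_j\ge1-c.$$

Let the derivatives of $g_j$ of each order $k\ge1$ be bounded by $C_k$. Let $\log f$ and $\log f_X$ differ from fixed smooth log-densities by functions whose derivatives of each order $k\ge0$ are bounded by $C_k$. Compactness then follows from the Arzelà–Ascoli theorem.

## References

C. L. Benkard and S. Berry. On the nonparametric identification of nonlinear simultaneous equations models: Comment on Brown (1983) and Roehrig (1988). *Econometrica*, 74:1429–1440, 2006.

S. T. Berry and P. A. Haile. Identification of nonparametric simultaneous equations models with a residual index structure. *Econometrica*, 86:289–315, 2018.

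J. Bowden, G. Davey Smith, and S. Burgess. Mendelian randomization with invalid instruments: Effect estimation and bias detection through Egger regression. *International Journal of Epidemiology*, 44:512–525, 2015.

X. Chen and M. Reiss. On rate optimality for ill-posed inverse problems in econometrics. *Econometric Theory*, 27:497–521, 2011.

F. Dean, J. Fields, R. Bhalerao, M. Charpignon, and A. Alaa. Towards causal effect estimation with learned instrument representations. arXiv:2602.10370, 2026.

J. C. Escanciano, D. Jacho-Chávez, and A. Lewbel. Identification and estimation of semiparametric two-step models. *Quantitative Economics*, 7:561–589, 2016.

M. Golubitsky and V. Guillemin. *Stable Mappings and Their Singularities*. Springer, 1973.

X. Guo, F. Xie, et al. Testing the validity of instrumental variable sets in causal additive models with non-constant effects. arXiv:2608.19771, 2026.

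Z. Guo, H. Kang, T. T. Cai, and D. S. Small. Confidence intervals for causal effects with invalid instruments by using two-stage hard thresholding with voting. *Journal of the Royal Statistical Society, Series B*, 80:793–815, 2018.

Z. Guo, M. Zheng, and P. Bühlmann. Robustness against weak or invalid instruments: Exploring nonlinear treatment models with machine learning. arXiv:2203.12808, 2022.

P. Hoyer, D. Janzing, J. Mooij, J. Peters, and B. Schölkopf. Nonlinear causal discovery with additive noise models. In *Advances in Neural Information Processing Systems 21*, 2009.

B. R. Hunt and V. Y. Kaloshin. Regularity of embeddings of infinite-dimensional fractal sets into finite-dimensional spaces. *Nonlinearity*, 12:1263–1275, 1999.

B. R. Hunt, T. Sauer, and J. A. Yorke. Prevalence: A translation-invariant "almost every" on infinite-dimensional spaces. *Bulletin of the American Mathematical Society*, 27:217–238, 1992.

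H. Kang, A. Zhang, T. T. Cai, and D. S. Small. Instrumental variables estimation with some invalid instruments and its application to Mendelian randomization. *Journal of the American Statistical Association*, 111:132–144, 2016.

S. Li and Z. Guo. Causal inference for nonlinear outcome models with possibly invalid instrumental variables. arXiv:2010.09922, 2020.

W. Luo, Y. Zhu, X. Zhang, and L. Lin. A semi-parametric estimation of personalized dose-response function using instrumental variables. *Journal of Machine Learning Research*, 25:1–38, 2024.

R. L. Matzkin. Identification in nonparametric simultaneous equations models. *Econometrica*, 76:945–978, 2008.

R. L. Matzkin. Estimation of nonparametric models with simultaneity. *Econometrica*, 83:1–66, 2015.

W. K. Newey and J. L. Powell. Instrumental variable estimation of nonparametric models. *Econometrica*, 71:1565–1578, 2003.

E. Tchetgen Tchetgen, B. Sun, and S. Walter. The GENIUS approach to robust Mendelian randomization inference. *Statistical Science*, 36:443–464, 2021.

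F. Xie, Z. Yao, L. Xie, Y. Zeng, and Z. Geng. Identification and estimation of the bi-directional MR with some invalid instruments. arXiv:2407.07933, 2024.

J. Zou, W. Li, and W. Lin. Using heteroscedasticity for causal discovery under hidden confounding. arXiv:2610.21219, 2026.
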